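\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\rp}{r_0^{+}}
\newcommand{\rn}{r_0^{-}}
\newcommand{\xb}{\bar x_C}
\newcommand{\xs}{x_*}
\newcommand{\xm}{x^{\mu_I}}
\newcommand{\one}{\mathbf 1}

\title{Optimal screening of new inmates in an SIS prison model:\\ a short proof and a correction of the synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the optimal screening of new inmates in the SIS prison model of Gajardo, Riquelme and Vicencio. We keep their assumptions: finite horizon, linear cost, a perfectly sensitive test, a fully effective treatment, and basic reproduction number greater than one. The feedback synthesis in their 2020 preprint turns out to be false for some admissible data. We give an explicit necessary and sufficient condition for its validity, and under this condition we prove it from one integral identity and a comparison of scalar equations. We then obtain a corrected synthesis for all admissible data. There are at most two optimal controls from each initial condition, and they are bang-bang with at most two switches. Neither proof uses a verification theorem or derivatives of hitting times.
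\end{abstract}

\section{Introduction}

Communicable diseases are a persistent burden in prisons, and admission is a natural moment to test and treat inmates \cite{who}. Since screening is costly, one would like to know at which prevalences and at which times it pays off. Gajardo, Riquelme and Vicencio \cite{GRV} formulated this question as a finite-horizon control problem for an SIS (susceptible-infected-susceptible) model. Their main result \cite[Propositions 3 and 4]{GRV} asserts that an explicit bang-bang feedback is optimal, and that its cost is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. Their argument classifies the Pontryagin extremals in several parameter regimes, constructs switching curves, and differentiates hitting times by the formulas of \cite{Riq}. It then checks the HJB equation region by region and invokes a verification theorem from \cite{BP}.

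Our objective is a short proof of this result. It cannot be proved as stated, because it is false for some admissible data; Example \ref{ex} is a counterexample that can be checked by hand. Under the assumptions of \cite{GRV}, recalled in Section \ref{sec:prelim}, we prove the following.
\begin{itemize}
\item The synthesis of \cite{GRV} is optimal if and only if the data satisfy the explicit condition \eqref{H} (Theorem \ref{th:1}). The optimality proof takes a few lines and needs neither the maximum principle nor an existence theorem.
\item For all admissible data, a corrected feedback is optimal (Theorem \ref{th:2}). In particular, the qualitative conclusion of \cite{GRV} is always true: optimal controls have no singular arc, switch at most twice, and end without screening.
\end{itemize}
All our references to \cite{GRV} concern the arXiv text of November 2020. We have not seen a later version, and we know of no other proof or correction.

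Scalar problems that are affine in the control have often been solved by direct comparison of trajectories. Sethi \cite{Sethi} treated a contagion model with Green's theorem, and Dmitruk and Vdovina \cite{DV} replaced the maximum principle by a comparison theorem for a class of state-dependent costs. Our first proof is in this spirit. Its main identity is a special case of the exact increment formulas of Weierstrass type (see, for instance, \cite{PS}), made explicit by the classical device of subtracting a particular solution of a Riccati equation. From \cite{GRV} we take the curve of last switch, its link with the marginal cost of the null control, and the observation that constancy of the Hamiltonian makes the two switching states mirror images. We derive again everything we use from that paper. Our contribution is to minimize the increment formula pointwise and, in the general case, to reduce the problem to one parameter, where a convexity argument leaves a single candidate besides the null control. The costs of these two candidates must then be compared, as in problems with indifference points \cite{Sethi,Skiba}. This comparison is what the synthesis of \cite{GRV} lacks.

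Section \ref{sec:model} recalls the model, and Section \ref{sec:prelim} contains the assumptions and notation. Section \ref{sec:study} gives the cost identity and the form of the optimal controls. The two theorems are proved in Section \ref{sec:synthesis}, and Section \ref{sec:concl} concludes. A reader interested only in Theorem \ref{th:1} can skip Sections \ref{sec:pmp} and \ref{sec:general}.

\section{The SIS model with screening at the entry point}\label{sec:model}

Consider a prison of constant size with turnover rate $\mu>0$, contact rate $\beta>0$ and recovery rate $\gamma>0$. A proportion $p_I\in(0,1]$ of the new inmates is infected, so infection is imported at rate $\mu_I:=p_I\mu$. The control $w$ is the part of this inflow that is removed by screening and treatment. Put
\[
A:=\beta,\qquad B:=\beta-\gamma-\mu,\qquad f(x):=Bx-Ax^2,\qquad F(x):=\mu_I+f(x).
\]
For $(x_0,t_0)\in Q:=[0,1]\times[0,T)$, the infected proportion $x=x^w$ solves
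\begin{equation}\label{eq:dyn}
\dot x=F(x)-w,\qquad x(t_0)=x_0.
\end{equation}
Given the relative cost of screening $C>0$, the problem is
\begin{equation}\label{eq:problem}
V(x_0,t_0):=\inf_w J(w),\qquad J(w):=\int_{t_0}^T\big(Cw(t)+x^w(t)\big)\,dt .
\end{equation}
Controls that agree almost everywhere are identified. The associated HJB equation is
\begin{equation}\label{eq:HJB}
-\partial_tV-\min_{w\in[0,\mu_I]}\big\{Cw+x+(F(x)-w)\,\partial_xV\big\}=0,\qquad V(\cdot,T)=0 .
\end{equation}

\section{Assumptions and preliminaries}\label{sec:prelim}

The two assumptions of \cite{GRV} are in force throughout.

\begin{assumption}
Every screened infective is detected and cured. Thus the admissible controls are the measurable functions $w:[t_0,T]\to[0,\mu_I]$.
\end{assumption}

\begin{assumption}
We have $\mathcal R_0:=\beta/(\gamma+\mu)>1$, that is, $B>0$.
\end{assumption}

Since $F(0)=\mu_I$ and $F(1)<0$, trajectories remain in $[0,1]$. With $\Delta:=B^2+4A\mu_I$, the roots $r_0^{\pm}=(B\pm\sqrt\Delta)/(2A)$ of $F$ satisfy $\rn<0<B/A<\rp<1$. As $f$ is quadratic, the difference $\delta=x^v-x^w$ of two trajectories solves
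\begin{equation}\label{eq:diff}
\dot\delta=f'\Big(\frac{x^v+x^w}{2}\Big)\,\delta-(v-w).
\end{equation}
In particular $\xm\le x^w\le x^0$, where $\xm$ and $x^0$ are the trajectories of the constant controls $\mu_I$ and $0$.

We say that a feedback $\hat w:Q\to\{0,\mu_I\}$ \emph{generates} a right-continuous, piecewise constant control $w$ if $w(t)=\hat w(x^w(t),t)$ for all $t\in[t_0,T)$. There is at most one such control, because two that agree before a time $t$ also agree on a right neighborhood of $t$. The feedback is \emph{optimal} if it generates an optimal control from every point of $Q$.

We need three constants,
\[
\rho:=\frac1{AC},\qquad \xb:=\frac12\Big(\frac BA+\rho\Big),\qquad \xs:=\xb-\frac{C\mu_I}{2},
\]
and three functions of $t\in(-\infty,T)$,
\[
\eta(t):=\rp-\frac{\rp-\rn}{1-e^{-\sqrt\Delta(T-t)}},\qquad \xi:=\eta+\rho,\qquad \zeta:=\frac BA-\eta=2\xb-\xi .
\]
The function $\eta$ solves $\dot\eta=F(\eta)$ and decreases strictly from $\rn$ to $-\infty$. Hence $\xi$ decreases strictly from $2\xb-\rp$ to $-\infty$. Its graph contains the curve of last switch of \cite{GRV}, and its inverse is the function
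\[
t_S(x)=T-\frac1{\sqrt\Delta}\log\frac{1-AC(x-\rp)}{1-AC(x-\rn)}
\]
of that paper. The reflected function $\zeta$ increases strictly from $\rp$ to $+\infty$, and $\dot\zeta=-F(\zeta)$ because $F(B/A-x)=F(x)$.

Expanding the quadratic gives $\dot\xi=F(\xi-\rho)=F(\xi)-\frac2C(\xb-\xi)$. Therefore the gap $e:=x^w-\xi$ satisfies
\begin{equation}\label{eq:gap}
\dot e=k\,e+\frac2C(\xb-\xi)-w,\qquad k:=f'\Big(\frac{x^w+\xi}{2}\Big).
\end{equation}
For $w=\mu_I$ this reads $\dot e=ke+\frac2C(\xs-\xi)$. So full screening crosses the graph of $\xi$ in opposite directions on the two sides of $\xs$.

We use three textbook results. First, the value function is a viscosity solution of \eqref{eq:HJB} \cite[Section III.3]{BCD}. Second, an optimal control exists, since the dynamics and the running cost are affine in a control that ranges over a compact interval \cite[Chapter 23]{Clarke}. The third is the maximum principle, stated in Section \ref{sec:pmp}. The boundedness and Lipschitz hypotheses of these results hold once the data are cut off outside a neighborhood of the invariant interval $[0,1]$.

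\section{Analysis of the optimal control problem}\label{sec:study}

In this section the initial condition $(x_0,t_0)\in Q$ is fixed.

\subsection{An exact formula for the cost}

Since $\eta<0$, the function
\[
q(x,t):=C-\frac1{A(x-\eta(t))}
\]
is well defined and bounded on $Q$. It is increasing in $x$ and has the sign of $x-\xi(t)$.

\begin{lemma}\label{lem:id}
Every admissible control satisfies
\[
J(w)=J(0)+\int_{t_0}^T w(t)\,q(x^w(t),t)\,dt .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:dyn} and $\dot\eta=F(\eta)$ we get
\begin{equation}\label{eq:log}
\frac{d}{dt}\log(x^w-\eta)=B-A(x^w+\eta)-\frac{w}{x^w-\eta}.
\end{equation}
Subtracting the same equation for the null control gives
\[
\frac{d}{dt}\log\frac{x^w-\eta}{x^0-\eta}=-A(x^w-x^0)-\frac{w}{x^w-\eta}.
\]
The logarithm vanishes at $t_0$, and it tends to $0$ as $t\to T$ because $\eta\to-\infty$. Integrate, divide by $A$, and use $J(w)-J(0)=\int_{t_0}^T(Cw+x^w-x^0)\,dt$.
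\end{proof}

\subsection{Extremals and number of switches}\label{sec:pmp}

The adjoint state along a trajectory $x=x^w$ is the $C^1$ solution of
\begin{equation}\label{eq:adj}
\dot\lambda=-1-\lambda f'(x),\qquad\lambda(T)=0 .
\end{equation}
Suppose that $w=0$ on $[s,T]$. By \eqref{eq:log}, the function $1/(A(x-\eta))$ solves the differential equation in \eqref{eq:adj} on $[s,T)$, and it tends to $0$ at $T$. Hence in this case
\begin{equation}\label{eq:lam}
\lambda(s)=\frac1{A(x(s)-\eta(s))}=C-q(x(s),s).
\end{equation}

For an optimal control, the maximum principle with free endpoint \cite[Chapter 22]{Clarke} states that $w=\mu_I$ a.e.\ on $\{\lambda>C\}$, that $w=0$ a.e.\ on $\{\lambda<C\}$, and that
\[
H:=x+\lambda f(x)+\mu_I\min\{\lambda,C\}
\]
is constant in time.

We now introduce a one-parameter family of controls. Put $\theta:=\zeta^{-1}(x_0)$ if $x_0>\rp$, and $\theta:=-\infty$ otherwise. In the first case $x^0(t)=\zeta(\theta+t_0-t)$, and in the second $x^0\le\rp$. In both cases, the first time at which $x^0\le\zeta(s)$ is
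\[
a(s):=t_0+\max\{0,\theta-s\}.
\]
We have $a(s)\le s$ exactly when $s\ge s_0:=\max\{t_0,(t_0+\theta)/2\}$, with equality only at $s_0$. For $s\in[s_0,T)$ define
\[
w_s:=\mu_I\one_{[a(s),s)},\qquad y(s):=x^{w_s}(s).
\]
Thus $w_s$ waits until the state is at most $\zeta(s)$, and then screens until time $s$. Note that $w_{s_0}=0$.

\begin{proposition}\label{prop:form}
Every non-null optimal control equals $w_s$ for some $s\in(s_0,T)$ with $y(s)=\xi(s)$.
\end{proposition}

\begin{proof}
Let $g(x):=x+CF(x)$, a concave parabola with vertex at $\xb$. At any time when $\lambda=C$,
\begin{equation}\label{eq:sw}
g(x)=H\qquad\text{and}\qquad\dot\lambda=2AC(x-\xb).
\end{equation}
As the control is not null, there is a last such time $s<T$. On $(s,T]$ we have $\lambda<C$ and $w=0$, so $x(s)=\xi(s)$ by \eqref{eq:lam}. Also $\dot\lambda(s)\le0$, so that
\[
\xi(s)\le\xb\le\zeta(s),\qquad H=g(\xi(s))=g(\zeta(s)).
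\]
Let $a\in[t_0,s]$ be the first time at which $x\le\zeta(s)$.

On $[t_0,a)$ we have $x>\zeta(s)$, hence $g(x)<H$ and $f(x)<0$. If $\lambda\ge C$ at such a time, then $H=g(x)+(\lambda-C)f(x)<H$, which is absurd. Thus $w=0$ on $[t_0,a)$, and $a=a(s)$. Moreover $a<s$, since the control is not null.

On $(a,s]$ we have $x<\zeta(s)$, because trajectories decrease strictly above $\rp$. By \eqref{eq:sw}, at every zero of $\lambda-C$ in this interval we then have $x=\xi(s)<\xb$, and so $\dot\lambda<0$. Hence $s$ is the only such zero, and $\lambda>C$ on $(a,s)$. It follows that $w=w_s$ and $y(s)=\xi(s)$.
\end{proof}

\section{Optimal feedback and value function}\label{sec:synthesis}

\subsection{The synthesis of Gajardo, Riquelme and Vicencio}

Let $\hat t\in[t_0,T)$ be the first time at which $\xm\ge\xi$, and let
\[
R:=\{(x,t)\in Q\mid x\ge\xb,\ \xi(t)>\xb\}.
\]
On $Q\setminus R$, the feedback and the cost function of \cite[Propositions 3 and 4]{GRV} are, in our notation,
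\begin{equation}\label{eq:GRV}
\hat w(x,t)=\begin{cases}\mu_I&\text{if }x<\xi(t),\\ 0&\text{if }x\ge\xi(t),\end{cases}
\qquad\qquad W(x_0,t_0)=J\big(\mu_I\one_{[t_0,\hat t)}\big).
\end{equation}
Their Proposition 3 treats the case $\xb\le\rp$, in which $R$ is empty. Their Proposition 4 treats the case $\xb>\rp$, and subdivides $R$ by two more curves $\sigma$ and $\Gamma$ issuing from its corner $(\xb,t_S(\xb))$. We do not need the definition of $\hat w$ and $W$ inside $R$: whenever $R$ is nonempty, the synthesis already fails outside $R$.

\begin{theorem}\label{th:1}
Consider the condition
\begin{equation}\label{H}\tag{H}
\xi(0)\le\max\{0,\xs\}\qquad\text{or}\qquad\xs\ge1 .
\end{equation}
\begin{enumerate}
\item If \eqref{H} holds, then $R$ is empty, $\hat w$ is an optimal feedback, and $W=V$. In particular, $W$ is a viscosity solution of \eqref{eq:HJB}.
\item If \eqref{H} fails, there is a nonempty open set of initial conditions at which $W>V$ and the control generated by $\hat w$ is not optimal.
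\end{enumerate}
\end{theorem}

\begin{proof}
1. The set $R$ is empty because $\max\{0,\xs\}<\xb$. We claim that $e=\xm-\xi$ is nonnegative on $[\hat t,T)$. This is clear if $\xi(0)\le0$. If $\xi(0)\le\xs$, then \eqref{eq:gap} gives $\dot e\ge ke$. If $\xs\ge1$, then $\xs-\xi\ge e$, so $\dot e\ge(k+2/C)e$. In both cases the claim follows from $e(\hat t)\ge0$.

Thus $q(\xm(t),t)$ is negative before $\hat t$ and nonnegative afterwards. Since $x^w\ge\xm$ and $q$ is increasing in $x$, Lemma \ref{lem:id} gives, for every control,
\[
J(w)-J(0)\ \ge\ \int_{t_0}^Tw(t)\,q(\xm(t),t)\,dt\ \ge\ \mu_I\int_{t_0}^{\hat t}q(\xm(t),t)\,dt .
\]
Both inequalities are equalities for $w=\mu_I\one_{[t_0,\hat t)}$, so this control is optimal and $W=V$. It is generated by $\hat w$, since its trajectory satisfies $x<\xi$ before $\hat t$ and $x\ge\xm\ge\xi$ afterwards.

\smallskip
2. Choose $p$ with $\max\{0,\xs\}<p<\min\{1,\xb,\xi(0)\}$, and let $t_1:=t_S(p)\in(0,T)$. Under full screening from $(p,t_1)$, we have $e(t_1)=0$ and, by \eqref{eq:gap}, $\dot e(t_1)<0$. By Lemma \ref{lem:id}, screening for a short time is strictly cheaper than the null control. By continuity, this remains true at all nearby $(x_0,t_0)$, including those with $\xi(t_0)<x_0<\xb$.

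From such a point we have $\xi<\xb$ at all later times. So $R$ is never met, and \eqref{eq:gap} with $w=0$ gives $x^0>\xi$ on $[t_0,T)$. Hence $\hat w$ generates the null control, and $W=J(0)>V$.
\end{proof}

\begin{remark}\label{rem:H}
Condition \eqref{H} holds for every $T$ if $AC\rp\ge1$ or $\xs\ge1$. For all other parameters it is equivalent to $t_S(\xs)\le0$, which is an upper bound on $T$. Indeed, $\xi(0)$ increases with $T$ to the limit $L:=\rho+\rn$, and the relations $\rp+\rn=B/A$ and $\rp\rn=-\mu_I/A$ give
\[
L-\xs=\frac{\rho-\rp}{2\rho}\,L .
\]
If $\rho\le\rp$, this yields $L\le\max\{0,\xs\}$. If $\rho>\rp$, then $L>B/A$, and it yields $0<\xs<L$.
\end{remark}

\begin{example}\label{ex}
Under full screening with $x_0>0$ we have $\dot x/x=B-Ax$, and so
\begin{equation}\label{eq:full}
J(\mu_I)=\Big(\frac BA+C\mu_I\Big)(T-t_0)+\frac1A\log\frac{x_0}{\xm(T)} .
\end{equation}
Take $\beta=4$, $\gamma=2$, $\mu=1$, $p_I=1/2$, $C=2/5$ and $T=4$. Then $A=4$, $B=1$, $\mu_I=1/2$, and $\xb=7/16<\rp=1/2$. At $(x_0,t_0)=(1/2,0)$, Proposition 3 of \cite{GRV} prescribes the null control, since $\xi<3/8$. The state then stays at $1/2$ and the cost is $2$. But $\xm>1/4$, so \eqref{eq:full} gives
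\[
J(\mu_I)<\frac95+\frac{\log2}{4}<1.98 .
\]
With $C=1/4$ instead, we have $\xb=5/8>\rp$, $\xs=9/16$ and $t_S(\xs)=4-\frac13\log5>0$. By Theorem \ref{th:1}, Proposition 4 of \cite{GRV} fails for these data.
\end{example}

\begin{remark}
The verification theorem used in \cite{GRV} requires $W$ to be continuous, and this is false when \eqref{H} fails. At the point $(p,t_1)$ of the proof above, $W-J(0)$ vanishes. If the initial condition approaches this point along the full-screening trajectory that leaves it, then Lemma \ref{lem:id} shows that $W-J(0)$ has a strictly negative limit.
\end{remark}

\subsection{Synthesis for arbitrary parameters}\label{sec:general}

Given $(x_0,t_0)\in Q$, let $\tau$ be the last root of $\xm(t)=\xi(t)$ in $[t_0,T)$, and let $\hat s$ be the last root of $y(s)=\xi(s)$ in $[s_0,T)$. Each is defined whenever its equation has a root, since $\xi\to-\infty$ at $T$. The corrected screening region is
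\begin{equation}\label{eq:S}
\mathcal S:=\Big\{(x_0,t_0)\in Q\ \Big|\ \tau\text{ exists},\quad x_0+\xi(\tau)\le2\xb,\quad\int_{t_0}^{\tau}q(\xm(t),t)\,dt<0\Big\}.
\end{equation}
By Lemma \ref{lem:id}, the last inequality says that screening until $\tau$ is cheaper than never screening.

\begin{theorem}\label{th:2}
The following statements hold whether or not \eqref{H} is satisfied.
\begin{enumerate}
\item Every optimal control is either null or equal to $w_{\hat s}$. In particular, it is bang-bang, has at most two switches, and vanishes near $T$. Moreover,
\[
V(x_0,t_0)=\min\{J(0),J(w_{\hat s})\},
\]
where the second term is omitted if $\hat s$ does not exist.
\item The feedback $\mu_I\one_{\mathcal S}$ is optimal. Its cost is therefore $V$, a viscosity solution of \eqref{eq:HJB}.
\end{enumerate}
\end{theorem}

The proof uses two lemmas on the family $(w_s)$.

\begin{lemma}\label{lem:j}
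The function $j(s):=J(w_s)$ is continuous on $[s_0,T)$. At every $s\in(s_0,T)$ other than $\theta$, it has a derivative with the sign of $y(s)-\xi(s)$.
\end{lemma}

\begin{proof}
For two controls $v,w$, let $\bar\lambda$ solve \eqref{eq:adj} along $(x^v+x^w)/2$. By \eqref{eq:diff}, $\frac{d}{dt}(\bar\lambda\delta)=-\delta-\bar\lambda(v-w)$. Since $\bar\lambda\delta$ vanishes at $t_0$ and at $T$, we get
\[
J(v)-J(w)=\int_{t_0}^T(C-\bar\lambda)(v-w)\,dt .
\]
Take $w=w_s$ and $v=w_{s'}$, and let $s'\to s$. Then $\bar\lambda$ converges uniformly to the adjoint state $\lambda$ of $w_s$. Thus $j$ is continuous and, for $s>s_0$,
\[
\frac{j'(s)}{\mu_I}=\begin{cases}C-\lambda(s)&\text{if }s>\theta,\\ \big(C-\lambda(s)\big)+\big(C-\lambda(a(s))\big)&\text{if }s<\theta.\end{cases}
\]
By \eqref{eq:lam}, $C-\lambda(s)$ has the sign of $y(s)-\xi(s)$. It remains to show that $\lambda(a(s))=\lambda(s)$ when $s<\theta$.

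In this case the screening arc runs from $\zeta=\zeta(s)$ to $y=y(s)$. We have $f(y)-f(\zeta)=-A(y-\zeta)(y-\eta(s))$, so \eqref{eq:lam} gives
\[
y+\lambda(s)f(y)=\zeta+\lambda(s)f(\zeta).
\]
By \eqref{eq:adj}, $x+\lambda f(x)$ is constant on a screening arc, so the left side also equals $\zeta+\lambda(a(s))f(\zeta)$. Since $f(\zeta)\neq0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:h}
If $s_1<s_2$ are roots of $y=\xi$ in $[s_0,T)$, then $y>\xi$ on $[s_0,s_1)$.
\end{lemma}

\begin{proof}
If $x_0\le B/A$, then $y=\xm$ is nondecreasing, and there is at most one root. So $x_0>B/A$, and all trajectories stay in $(B/A,\infty)$, where $|f|=-f$ is increasing. For $s\in[s_0,s_2]$ we have $\xi(s)\ge y(s_2)>B/A$. The screening arc of $w_s$ starts at the state $\min\{x_0,\zeta(s)\}$ and has duration $s-a(s)$. Therefore
\[
h(s):=\int_{\xi(s)}^{y(s)}\frac{dx}{|f(x)|}=\int_{\xi(s)}^{\min\{x_0,\zeta(s)\}}\frac{dx}{|f(x)|}-s+a(s).
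\]
This function is continuous and has the sign of $y-\xi$. Using $\dot\zeta=-\dot\xi=|f(\zeta)|-\mu_I>0$, we find for $s\neq\theta$
\[
h'(s)=\frac{|f(\zeta(s))|-\mu_I}{|f(\xi(s))|}-1-\frac{\mu_I}{|f(\zeta(s))|}\,\one_{\{s<\theta\}} .
\]
As $\zeta$ increases and $\xi$ decreases, $h'$ is strictly increasing. So $h$ is strictly convex on $[s_0,s_2]$. It vanishes at $s_1$ and $s_2$, hence it is positive before $s_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
1. By Proposition \ref{prop:form}, a non-null optimal control is $w_s$ for a root $s>s_0$ of $y=\xi$. If $s$ were not the last root, Lemmas \ref{lem:j} and \ref{lem:h} would give $j(s)>j(s_0)=J(0)$, contradicting optimality. The formula for $V$ follows because an optimal control exists.

\smallskip
2. At each initial condition, select the null control if it is optimal. Otherwise select $w_{\hat s}$, which is then the only optimal control.

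If $x_0\le\zeta(s)$, then $a=t_0$ and $y=\xm$ on $[s,T)$. So a time $s\in[t_0,T)$ with $x_0\le\zeta(s)$ equals $\hat s$ if and only if it equals $\tau$. The selected control takes the value $\mu_I$ at $t_0$ exactly when $\hat s$ exists, $x_0\le\zeta(\hat s)$ and $J(w_{\hat s})<J(0)$. By the preceding observation and Lemma \ref{lem:id}, this is equivalent to $(x_0,t_0)\in\mathcal S$.

Finally, let $w$ be the selected control, and let $t\in[t_0,T)$. The restriction of $w$ to $[t,T)$ is optimal from $(x^w(t),t)$. If $w$ is null, so is the restriction. If $w$ is the only optimal control, so is the restriction, since a second one could be concatenated with $w|_{[t_0,t)}$. In both cases the restriction is the control selected at $(x^w(t),t)$, and by right-continuity the two agree at $t$. Hence $w(t)=\mu_I\one_{\mathcal S}(x^w(t),t)$.
\end{proof}

\begin{remark}
Two switches do occur. Suppose that $\rp<\rho<x_0\le1$. Then $B/A+C\mu_I<B/A+\mu_I/(A\rp)=\rp$, while $J(0)\ge\rp(T-t_0)$. By \eqref{eq:full}, the null control is not optimal when $T-t_0$ is large. The optimal control $w_{\hat s}$ then begins by waiting, because $\zeta(\hat s)=2\xb-y(\hat s)<\rho<x_0$. This applies to the first parameter set of Example \ref{ex}, with $x_0>5/8$ and a long horizon, where the synthesis of \cite{GRV} allows at most one switch.
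\end{remark}

In practice, starting from $(x_0,t_0)$, one proceeds as follows.
\begin{enumerate}
\item If \eqref{H} holds, screen all new inmates as long as $x(t)<\xi(t)$, and none afterwards.
\item Otherwise, find the last root $\hat s$ of $y(s)=\xi(s)$. If it exists and $J(w_{\hat s})<J(0)$, screen all new inmates during $[a(\hat s),\hat s)$ and none at other times. In the remaining cases, do not screen.
\end{enumerate}

\section{Conclusions}\label{sec:concl}

Under the assumptions of \cite{GRV}, the synthesis proposed there is optimal exactly when \eqref{H} holds. In that case full screening never enters the region $\{x<\xi(t)\}$ from outside, and the integrand of Lemma \ref{lem:id} can be minimized pointwise. When \eqref{H} fails, optimal policies still screen during at most one interval, but the switching curves of \cite{GRV} no longer decide whether screening is worthwhile. One comparison of costs, the last inequality in \eqref{eq:S}, settles this and completes the synthesis.

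\end{document}
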